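# Deterministic scenario sets of quasi-polynomial size for chance constraints with correlated lognormal returns

Claude

*Autonomous unpublished manuscript*

**Abstract**

The distribution of a sum of dependent lognormal variables has no known closed form. Chance constraints involving such sums are therefore checked by simulation, or replaced by approximations without a uniform error bound. We construct, deterministically, a set of $\exp\big((\log(2n/\varepsilon))^{O(1)}\big)$ equally weighted scenarios that reproduces, within additive error $\varepsilon$, the distribution function of every nonnegative combination of $n$ jointly lognormal variables. The underlying points depend only on $n$ and $\varepsilon$, and the means, volatilities and correlations are unrestricted. For long-only portfolios, the Sample Average Approximation built on these scenarios gives feasibility guarantees and bounds that hold with certainty. As a limiting case, the multivariate normal distribution function can be computed to additive error $\varepsilon$ in deterministic quasi-polynomial time. The exponent in our bound is large, so the result concerns complexity rather than practical computation.

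**Key words:** Chance Constraints, Sample Average Approximation, Sums of Lognormals, Multivariate Normal Probabilities, Derandomization

## 1 Introduction

The subject of this paper is the constraint function of the portfolio problem

$$\operatorname*{Max}_{x\in X}\ \mathbb E[r^Tx]\quad\text{s.t.}\quad p(x):=\mathsf{Prob}\{r^Tx<v\}\le\alpha. \tag{1.1}$$

Here $X\subset\mathbb R^n_+$, and $(\log r_1,\dots,\log r_n)$ is normal with mean $\mu$ and covariance matrix $\Sigma$. Pagnoncelli, Ahmed and Shapiro [17] compared several approximations of (1.1). They pointed out that, even for a single $x$, simulation may be the only available test of a chance constraint. Their deterministic alternative was Fenton's method [4], [1], which replaces $r^Tx$ by one lognormal variable. We ask whether $p(x)$ can be computed to any prescribed accuracy without simulation, and without the exponential cost of a grid in $\mathbb R^n$.

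Deterministic approximations of lognormal sums include comonotonic bounds [3] and refinements of moment matching [9], [10]. For independent terms there are accurate transform methods, e.g., [20]. As far as we know, no available method guarantees a prescribed accuracy for arbitrary $\Sigma$ at subexponential cost. A random sample of polynomial size approximates $p$ uniformly with high probability (see [15] for sample approximations of chance constraints). However, we know no efficient way to verify that a given sample is good.

The question contains a classical one. As the volatilities grow, a lognormal sum is dominated by its largest term, and $p(x)$ becomes the normal probability of a polyhedron. Such probabilities are basic to chance constrained programming (see Prékopa [19], Genz and Bretz [5]). The best deterministic guarantees known to us come from the theory of pseudorandom generators. For $n$ inequalities in $\mathbb R^n$ and additive error $\varepsilon$, Harsha, Klivans and Meka [7] and Chattopadhyay, De and Servedio [2] use $\exp(\mathrm{poly}(\log n,1/\varepsilon))$ points; see O'Donnell, Servedio and Tan [16] for the discrete cube. In the construction of Gopalan, O'Donnell, Wu and Zuckerman [6], the exponent is polylogarithmic in $1/\varepsilon$ but at least linear in the number of inequalities. For $\varepsilon=1/n$ all these bounds are exponential in a power of $n$.

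We obtain an exponent that is polylogarithmic in both parameters, for all lognormal sums with nonnegative weights.

**Theorem 1** *There are an absolute constant $C_0$ and a deterministic algorithm with the following property. Given $n$ and $\varepsilon\in(0,1)$, put $L=\lceil C_0\log(2n/\varepsilon)\rceil$ and $N=2^{L^{588}}$. The algorithm outputs rational vectors $\xi^1,\dots,\xi^N\in\mathbb R^n$ in time $N\cdot\mathrm{poly}(n,L)$. For all $\mu\in\mathbb R^n$, $A\in\mathbb R^{n\times n}$, $x\in\mathbb R^n_+$ and $v\in\mathbb R$,*

$$\left|\frac1N\#\Big\{j:\ \sum_{i=1}^n x_ie^{\mu_i+(A\xi^j)_i}\le v\Big\}-\mathsf{Prob}\{r^Tx\le v\}\right|\le\varepsilon, \tag{1.2}$$

*where $r$ is lognormal with parameters $\mu$ and $\Sigma=AA^T$.*

The points are sums, with geometrically decreasing weights, of vectors that match the low order moments of a normal vector. This construction is due to Kane [12], [13], who obtained a polylogarithmic exponent for one quadratic inequality. The split into two cases in Section 3.1 is also modeled on the analysis of quadratic forms.

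Our main new tool is Proposition 1. It shows that, outside a set of very small normal measure, the nearly active constraints at a point of a polyhedron involve only polylogarithmically many directions, at all scales simultaneously. This lets us remove the terms of large volatility by an adaptive procedure, in the spirit of Håstad's switching lemma [8].

Section 2 proves Proposition 1 and collects tools for moment matching. Section 3 treats sums of lognormals and proves Theorem 1. Section 4 returns to problem (1.1) and to normal probabilities. Section 5 discusses what remains open.

Our notation is as follows. The standard normal measure on $\mathbb R^d$ is $\gamma$, and $G,G'$ are standard normal vectors, independent of each other and of everything else. The orthogonal projection onto a subspace $V$ is $\Pi_V$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_F$ for the Frobenius norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. For a finite set $\mathcal E$ of unit vectors, $\|y\|_{\mathcal E}:=\max_{e\in\mathcal E}|e^Ty|$. The letters $C,c$ denote positive absolute constants. Throughout, $L$ is an integer larger than a suitable absolute constant, and $d\le e^L$.

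## 2 Theoretical background

### 2.1 Nearly active constraints

For a set $Q\subset\mathbb R^d$ with $\gamma(Q)>0$ define

$$\bar z(Q):=\mathbb E[G\mid G\in Q],\qquad J(Q):=\int_Q(d-|z|^2)\,d\gamma(z).$$

Jensen's inequality applied to $\exp(\bar z^TG)$, and the Cauchy–Schwarz inequality, give

$$|\bar z(Q)|^2\le2\log(1/\gamma(Q)),\qquad \gamma(Q)\,|\bar z(Q)|\le\gamma(Q)^{1/2}. \tag{2.1}$$

**Lemma 1** *Let $\gamma(Q)=q>0$, and let finitely many functions $t_i(z)=b_i-a_i^Tz$ be nonnegative on $Q$. There is a subspace $V$, spanned by at most $\log(2/q)$ of the $a_i$, such that $\operatorname{dist}(a_i,V)\le6\,t_i(\bar z(Q))$ for all $i$.*

**Proof.** Start with $V=\{0\}$, and add a violating $a_i$ to $V$ as long as one exists. Number the selected vectors $1,\dots,k$. Let $\rho_j$ be the distance of $a_j$ from the span of its predecessors, and put $\tau_j=t_j(\bar z(Q))$. Then $0<6\tau_j<\rho_j$.

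By Markov's inequality, $\sum_jt_j/\tau_j\le2k$ on a subset of $Q$ of measure at least $q/2$. The corresponding simplex in $\mathbb R^k_+$ has volume $(2k)^k\prod_j\tau_j/k!\le\prod_j2e\tau_j$. The density of $(t_1(G),\dots,t_k(G))$ is at most $\prod_j(\sqrt{2\pi}\rho_j)^{-1}$. Hence $q/2\le(2e/(6\sqrt{2\pi}))^k\le e^{-k}$. ∎

Nazarov bounded the Gaussian surface area of a polyhedron with $m$ facets by $C\sqrt{\log(2m)}$ (see [14]). We need a related bound that is proportional to the measure of the polyhedron.

**Lemma 2** *Let $Q$ be a polyhedron given by at most $e^L$ inequalities, with $q=\gamma(Q)\ge e^{-L}$. Then $J(Q)\le CL^3q$. If $q\ge2e^{-L}$, then for $\eta=cL^{-3}$ the set $\eta\bar z(Q)+(1-\eta)Q$, which we call the core of $Q$, has measure at least $q/2$.*

**Proof.** Put $s=1/(100L)$ and let $W\sim\mathcal N(0,(1-s^2)I)$. For $w\in\mathbb R^d$ write $Q_w=(Q-w)/s$, $h(w)=\gamma(Q_w)$ and $\bar z_w=\bar z(Q_w)$. Differentiating the normal density gives $\nabla h=h\bar z_w/s$ and $\Delta h=-J(Q_w)/s^2$. Since $\mathbb Eh(W+w)=\gamma(Q-w)$, we have $\mathbb Eh(W)=q$ and $\mathbb E\Delta h(W)=-J(Q)$. Together with Gaussian integration by parts, this yields

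$$\mathbb EJ(Q_W)=s^2J(Q),\qquad(1-s^2)\,s\,J(Q)=-\mathbb E\big[h(W)\,W^T\bar z_W\big]. \tag{2.2}$$

Let $a_i$ be the outer unit normals of the facets. Let $\sigma_i$ be the integral of the normal density over the $i$-th facet of $Q_w$, and $\tau_i$ the distance from $\bar z_w$ to its hyperplane. The divergence theorem gives

$$h\bar z_w=-\sum_i\sigma_ia_i,\qquad\sum_i\sigma_i\tau_i=J(Q_w)+h|\bar z_w|^2. \tag{2.3}$$

The last sum is nonnegative. By (2.1), (2.2) and the concavity of $h\log(1/h)$, its expectation at $w=W$ is at most $s^2J(Q)+2Lq$.

Let $\mathcal E$ consist of all unit vectors that the Gram–Schmidt process produces from sequences of at most $5L$ normals. There are at most $e^{6L^2}$ of them, so $\mathsf{Prob}\{\|W\|_{\mathcal E}>5L\}\le e^{-4L}$. Call $w$ *typical* if $\|w\|_{\mathcal E}\le5L$ and $h(w)\ge e^{-4L}$. By (2.1), atypical points contribute at most $2\sqrt d\,e^{-2L}\le q$ in absolute value to the last expectation in (2.2).

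For typical $w$, apply Lemma 1 to $Q_w$. It gives a subspace $V$ spanned by at most $4L$ normals. By (2.1) and (2.3),

$$|h\,w^T\bar z_w|\le h\,|\Pi_Vw|\,|\bar z_w|+\sum_i\sigma_i\,|w^T\Pi_{V^\perp}a_i|\le CL^2h+30L\sum_i\sigma_i\tau_i.$$

Consequently $(1-s^2)sJ(Q)\le CL^2q+30Ls^2J(Q)$. Since $30Ls=0.3$, the first assertion follows.

For the second, put $\bar z=\bar z(Q)$ and $Q^t=\bar z+t(Q-\bar z)$. As long as $\gamma(Q^t)\ge q/2$, the first assertion and (2.1) give

$$t\frac{d}{dt}\gamma(Q^t)=J(Q^t)+\gamma(Q^t)\,\bar z^T\bar z(Q^t)\le CL^3\gamma(Q^t).$$

Integrating from $t=1$ down to $t=1-\eta$ completes the proof. ∎

Consider a polyhedron $P=\{z:t_i(z)\ge0\text{ for all }i\}$, where $t_i(z)=b_i-a_i^Tz$ and $a_i\neq0$. A *chain* at $z\in P$ is a sequence of indices $i_1,i_2,\dots$ such that, for every $j$,

$$t_{i_j}(z)\le L^{-9}\operatorname{dist}\big(a_{i_j},\operatorname{span}(a_{i_1},\dots,a_{i_{j-1}})\big). \tag{2.4}$$

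**Proposition 1** *If $P$ is given by at most $e^L$ inequalities, then the set of points of $P$ that have a chain of length $L^4$ has measure at most $2e^{-L}$.*

**Proof.** We split $P$ recursively into polyhedral pieces. A piece $Q$ of measure less than $2e^{-4L^2}$ is discarded. Otherwise we set aside its core, given by Lemma 2 with $4L^2$ in place of $L$, so that $\eta=cL^{-6}$.

Write the distinct inequalities of $Q$ as $u_j\ge0$, normalized by $u_j(\bar z(Q))=1$. The core is $\{\min_ju_j\ge\eta\}$. Up to null sets, the rest of $Q$ is partitioned into the new pieces

$$\{0\le u_j\le\eta,\ \ u_j\le u_l\text{ for all }l\ne j\}.$$

Each has at most one more inequality than $Q$, and together they have at most half its measure.

We stop after $2L$ generations. At most $e^{3L^2}$ pieces have appeared, so the cores cover $P$ up to measure $4^{-L}+2e^{-L^2}\le e^{-L}$. We also remove the points of $P$ with $t_i(z)<e^{-2L}|a_i|$ for some $i$. These have measure at most $e^{-L}$.

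Let $z$ be a remaining point, lying in the core of a piece $Q$. The original functions $t_i$ are nonnegative on $Q$, so $t_i(z)\ge\eta\,t_i(\bar z(Q))$. By Lemma 1 there is a subspace $V$ of dimension at most $4L^2$ such that every vector $a_i/t_i(z)$ is within distance $CL^6$ of $V$. These vectors also have norm at most $e^{2L}$.

Suppose that $z$ has a chain of length $L^4$, and form the matrix with columns $a_{i_j}/t_{i_j}(z)$. By (2.4), the product of its singular values is at least $L^{9L^4}$. On the other hand, all singular values are at most $L^2e^{2L}$, and all but $4L^2$ of them are at most $CL^8$. Their product is thus at most $e^{12L^3}(CL^8)^{L^4}<L^{9L^4}$, a contradiction. ∎

### 2.2 Moment matching

A random vector $Y$ is a *$k$-design* if its moments of degree at most $k$ agree with those of $G$. If $p\le k$ is even and $\mathcal E$ has at most $e^p$ elements, then

$$\big\|\,\|Y\|_{\mathcal E}\big\|_p\le e\sqrt p. \tag{2.5}$$

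We use two standard inequalities. A polynomial $q$ of degree at most $k$ satisfies $\|q(G)\|_4\le3^{k/2}\|q(G)\|_2$ (see [11]). For $p\ge2$, a smooth map $\Phi$ into a Euclidean space satisfies the Maurey–Pisier inequality [18]

$$\big\|\,|\Phi(G)-\mathbb E\Phi(G)|\,\big\|_p\le C\sqrt p\,\big\|\,|D\Phi(G)|_F\big\|_p. \tag{2.6}$$

For a bounded function $h:\mathbb R^d\to\mathbb C$ define

$$\operatorname{err}_k(h):=\inf_{\deg q\le k}\ \sup_{Y\text{ a }4k\text{-design}}\|h(Y)-q(Y)\|_2.$$

This is a seminorm in $h$, so its value at an average of functions is at most the average of its values. It is nonincreasing in $k$. For every $4k$-design, $|\mathbb Eh(Y)-\mathbb Eh(G')|\le2\operatorname{err}_k(h)$.

In the next two lemmas, $k$ and $m$ exceed a suitable absolute constant.

**Lemma 3** *Let $\mathcal E$ have at most $e^k$ elements, and let $f$ be holomorphic with $|f|\le3$ on $\Omega=\{y\in\mathbb C^d:\|y\|_{\mathcal E}<k\}$. Suppose that $|h_1|\le3$ and $|h_2|\le1$ on $\mathbb R^d$, and that $h_1=f$ on $\Omega\cap\mathbb R^d$. Then*

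$$\operatorname{err}_{2k}(h_1h_2)\le3\operatorname{err}_k(h_2)+e^{-k}.$$

**Proof.** By Cauchy's estimate, the homogeneous Taylor term of $f$ of degree $j$ is bounded by $3(\|y\|_{\mathcal E}/k)^j$. Let $q_1$ be the sum of the terms with $j<k$. Treating the cases $\|y\|_{\mathcal E}\le k/2$ and $\|y\|_{\mathcal E}>k/2$ separately, we find $|h_1-q_1|\le9(2\|y\|_{\mathcal E}/k)^k$ on $\mathbb R^d$. By (2.5), $\|(h_1-q_1)(Y)\|_4\le9(C/\sqrt k)^k$ for every $4k$-design.

A nearly optimal polynomial $q_2$ for $h_2$ has $\|q_2(G)\|_2\le3$, and hence $\|q_2(Y)\|_4\le3^{1+k/2}$. The result follows from Hölder's inequality and the identity $h_1h_2-q_1q_2=h_1(h_2-q_2)+(h_1-q_1)q_2$. ∎

For $F:\mathbb R^d\to\mathbb C$ put $U_\delta F(y):=\mathbb EF(G+\delta y)$. The next lemma allows $F$ to behave arbitrarily along a subspace of small dimension.

**Lemma 4** *Let $|F|\le1$, $\dim V\le m\le k$ and $\delta\le k^{-3}$. Let $\zeta$ be standard normal on $V$, and put $F_\zeta(w)=F(\zeta+\Pi_{V^\perp}w)$. Then*

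$$\operatorname{err}_{2k}(U_\delta F)\le3\,\mathbb E\big[\mathbb 1_{\{|\zeta|\le m\}}\operatorname{err}_k(U_\delta F_\zeta)\big]+3e^{-m}.$$

**Proof.** We have $U_\delta F(y)=\mathbb E[f_\zeta(y)\,U_\delta F_\zeta(y)]$, where $f_\zeta(y)=\exp(\delta\zeta^Ty-\delta^2y^T\Pi_Vy/2)$. Let $\mathcal E$ be an orthonormal basis of $V$, and let $\Omega$ be as in Lemma 3. For $|\zeta|\le m$ we have $|f_\zeta|\le3$ on $\Omega$, so Lemma 3 applies with $h_1=f_\zeta\mathbb 1_\Omega$.

It remains to bound the effect of inserting the indicators of $|\zeta|\le m$ and $y\in\Omega$. For $y\in\Omega$, they change $U_\delta F(y)$ by at most $\mathsf{Prob}\{|\zeta+\delta\Pi_Vy|>m\}\le e^{-m}$. For other $y$ the change is at most $1$, and $\mathsf{Prob}\{Y\notin\Omega\}\le e^{-2m}$ by (2.5). ∎

## 3 Sums of lognormals

An *exponential sum* is a function $\psi(w)=\sum_ie^{\ell_i(w)}$ with $\ell_i(w)=a_i^Tw+b_i$. The empty sum is allowed, and we call the vectors $a_i$ the *slopes*. Exponential sums are convex. They are preserved by affine substitutions, by products and by multiplication by positive constants. The return $r^Tx$ is an exponential sum of $G$, and the norms of its slopes are the volatilities.

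We show that a small normal increment can be replaced by a design, provided that a larger normal increment is still present.

### 3.1 Moderate volatilities

**Proposition 2** *Let $\psi$ and $Z$ be exponential sums with at most $e^L$ terms each, and let $Z\ge1$. Suppose that all their slopes are within distance $L$ of a common subspace of dimension at most $L$. Put $F=e^{\mathrm i\psi}/Z$. If $\delta\le L^{-17}$ and $Y$ is an $L^5$-design, then*

$$|\mathbb EF(G+\delta Y)-\mathbb EF(G+\delta G')|\le e^{-L}.$$

**Proof.** Put $m=L^2$ and $k=L^4$. It suffices to show that $\operatorname{err}_{16k}(U_\delta F)\le Ce^{-2L}$.

Lemma 4 removes the given subspace and leaves slopes of norm at most $L$. Next write $G=\sqrt{1-s^2}\,G_0+sG_1$, with $s=L^{-4}$ and independent standard normal $G_0,G_1$. Condition on $G_0$ and rescale by $s$. The task becomes to prove

$$\operatorname{err}_{8k}(U_\delta F)\le Ce^{-2L}\quad\text{when all slopes have norm at most }L^{-3}\text{ and }\delta\le L^{-13}. \tag{3.1}$$

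Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\nabla^2\psi(0)=\sum_ie^{b_i}a_ia_i^T$.

*Case 1: $\lambda_j\sqrt j\ge L^2$ for some $j\ge m$.* We show that $|U_\delta F(y)|\le e^{-2L}$ whenever $\delta|a_i^Ty|\le1$ for all $i$. By (2.5), the zero polynomial then gives (3.1).

Let $V$ be spanned by the first $j$ eigenvectors, and condition on $\Pi_{V^\perp}G$. Outside an event of probability $e^{-L^2}$, we have $|a_i^T\Pi_{V^\perp}G|\le1$ for all $i$. Absorb $\Pi_{V^\perp}G+\delta y$ into the coefficients, and regard $\psi$ and $Z$ as functions on $V$.

Put $\varrho=L^{3/4}$, and let $g_*$ minimize $\psi$ over the ball of radius $\varrho$ in $V$. Either $\nabla\psi(g_*)=0$, or $|g_*|=\varrho$ and $\nabla\psi(g_*)$ is a negative multiple of $g_*$. Use polar coordinates $\Pi_VG=g_*+t\theta$, with $t>0$ and $|\theta|=1$. Outside an event of probability $Ce^{-\varrho^2/2}$, the direction $\theta$ satisfies

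$$\nabla\psi(g_*)^T\theta\ge0,\qquad|a_i^T\theta|\le\frac1{2\sqrt j}\quad\text{for all }i. \tag{3.2}$$

Indeed, the first condition can fail only if $|g_*|=\varrho$ and $g_*^TG>\varrho^2$. The second holds if $t\ge\sqrt j/2$ and $|a_i^T(\Pi_VG-g_*)|\le1/4$ for all $i$.

Fix such a $\theta$. The conditional density $\pi(t)$ of $t$ is proportional to $t^{j-1}\exp(-t^2/2-t\,g_*^T\theta)$. Its mode $t_0$ is within $\varrho$ of $\sqrt{j-1}$. Consider the complex rectangle of points $t+\mathrm iu$ with $|t-t_0|\le\varrho$ and $0\le u\le1$. On it $|(\log\pi)''|\le3$, while $(\log\pi)''\le-1$ on the positive axis. Hence

$$|\pi(t+\mathrm iu)|\le Ce^{-(t-t_0)^2/2}$$

both on the rectangle and on the positive axis. On the rectangle we also have $\operatorname{Re}Z\ge1/2$, because each term of $Z$ has argument at most $L^{-3}$ in absolute value.

Write $\phi(t)=\psi(g_*+t\theta)=\sum_iw_ie^{\alpha_it}$, where $\alpha_i=a_i^T\theta$ and $w_i\ge e^{b_i-3}$. On the rectangle $|\alpha_it|\le1$, so (3.2) gives

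$$\operatorname{Re}\phi'(t+\mathrm iu)=\phi'(0)+\sum_iw_i\alpha_i\big(e^{\alpha_it}\cos(\alpha_iu)-1\big)\ge\Big(\frac te-1\Big)\sum_iw_i\alpha_i^2\ge c\sqrt j\,\lambda_j\ge cL^2.$$

Therefore $|e^{\mathrm i\phi(t+\mathrm iu)}|\le e^{-cuL^2}$. Move the integral of $\pi e^{\mathrm i\phi}/Z$ from the bottom of the rectangle to its other three sides. The top contributes at most $Ce^{-cL^2}$. The vertical sides and the range $|t-t_0|>\varrho$ contribute at most $Ce^{-\varrho^2/2}$. This settles Case 1.

*Case 2: $\lambda_j\sqrt j<L^2$ for all $j\ge m$.* Then $\sum_{j>m}\lambda_j^2\le L^4\log d\le L^5$. Apply Lemma 4 to the span of the first $\min(m,d)$ eigenvectors. For $|\zeta|\le m$ the coefficients of $\psi$ grow by a factor of at most $2$. It is thus enough to bound $\operatorname{err}_{4k}(U_\delta F)$ under the additional assumption $|\nabla^2\psi(0)|_F\le L^3$.

Put $p=2m$. The coefficients are positive, so $0\preceq\nabla^2\psi(w)\preceq e^{\max_ia_i^Tw}\,\nabla^2\psi(0)$. Hence every centered normal vector $W$ with covariance at most $2I$ satisfies

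$$\big\|\,|\nabla^2\psi(W)|_F\big\|_p\le CL^3,\qquad\|\Delta\psi(W)\|_p\le C\sqrt d\,L^3\le e^L. \tag{3.3}$$

Take $W=G+\delta G'$. Let $V$ be the span of the single vector $\mathbb E\nabla\psi(W)$, and write $\Pi=\Pi_{V^\perp}$. By (2.6) and (3.3), $\|\,|\Pi\nabla\psi(W)|\,\|_p\le CL^4$. The density of $G+\delta\Pi G'$ is at most twice that of $W$. Put $\bar\psi(g)=\mathbb E\psi(g+\delta\Pi G')$. A second application of (2.6), conditionally on $G$, gives

$$\|\psi(G+\delta\Pi G')-\bar\psi(G)\|_p\le C\delta L^5. \tag{3.4}$$

Now apply Lemma 4 to $V$, and condition on the rest of $G$. We are left with bounding the average, over $g\sim\gamma$, of $\operatorname{err}_{2k}$ of the function $y\mapsto F(g+\delta\Pi y)$.

Lemma 3 applies to the factor $1/Z(g+\delta\Pi y)$, with $\mathcal E$ the set of normalized projected slopes of $Z$. Indeed, on $\Omega$ each exponent changes by at most $1/4$, so $\operatorname{Re}Z\ge1/2$. It remains to prove

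$$\mathbb E\operatorname{err}_k(h_G)\le Ce^{-2L},\qquad h_g(y):=e^{\mathrm i\psi(g+\delta\Pi y)}. \tag{3.5}$$

Write $\psi(g+\delta\Pi y)-\bar\psi(g)=q_g(y)+R_g(y)$, where $q_g$ is the Taylor polynomial of degree $m-1$ at $y=0$. Let $\mathcal E$ now be the set of normalized projected slopes of $\psi$. Expanding each exponential gives

$$|R_g(y)|\le\Delta\psi(g)\,(\delta\|y\|_{\mathcal E})^m\,e^{\delta\|y\|_{\mathcal E}}.$$

By (2.5) and (3.3), $\|R_G(G')\|_p\le Ce^L(C\delta m)^m$. Together with (3.4), this shows that $\|q_G(G')\|_p\le1/e$.

The polynomial $e^{\mathrm i\bar\psi(g)}\sum_{l<m}(\mathrm iq_g)^l/l!$ has degree at most $k$. It differs from $h_g$ by at most

$$\min\{2,|R_g|\}+|q_g|^m\le(2+3\Delta\psi(g))(\delta\|y\|_{\mathcal E})^m+|q_g(y)|^m.$$

Under a $4k$-design, the first term has $L^2$ norm at most $(2+3\Delta\psi(g))(C\delta\sqrt m)^m$. The second has $L^2$ norm exactly $\|q_g(G')\|_p^m$. After averaging over $g$, each bound is at most $e^{-m}$. This proves (3.5). ∎

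### 3.2 Arbitrary volatilities

We now allow slopes of any size. A term with a large slope behaves like an inequality of a polyhedron, and matters only when that inequality is nearly active. We locate such terms by a randomized procedure whose probabilities are reciprocals of exponential sums. The procedure is used only in the analysis.

**Proposition 3** *Let $\psi=\sum_{i=1}^ne^{\ell_i}$ be an exponential sum with $n\le e^L$. Let $\chi:\mathbb R\to[0,1]$ have Lipschitz constant at most $e^L$, and suppose that $\chi(t)=\int\hat\chi(u)e^{\mathrm iut}du$ with $\int|\hat\chi|\le e^L$. Define*

$$P=\{w:\ell_i(w)\le L\text{ whenever }|a_i|>1\},\qquad B=\{w\notin P:\chi(\psi(w))\ne0\}.$$

*If $\delta=L^{-255}$ and $Y$ is an $L^{75}$-design, then*

$$|\mathbb E\chi(\psi(G+\delta Y))-\mathbb E\chi(\psi(G+\delta G'))|\le Ce^{-L}+\mathsf{Prob}\{G+\delta Y\in B\}+\mathsf{Prob}\{G+\delta G'\in B\}.$$

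**Proof.** Put $\beta=L^{11}$. Given $w$, we select indices one at a time, for at most $L^4$ rounds. In each round, let $V$ be the span of the slopes selected so far, and put

$$\rho_i=\operatorname{dist}(a_i,V),\qquad I=\{i:\rho_i>\beta\}.$$

We select an index $i\in I$ or stop, with probabilities proportional to $e^{\beta\ell_i(w)/\rho_i}$ and $e^{-5L}$, respectively. On stopping, we output $\chi\big(\sum_{i\notin I}e^{\ell_i(w)}\big)$. If we never stop, the output is $0$. Let $\Phi(w)$ be the expected output.

We first compare $\Phi$ with $\chi\circ\psi$. Call it a *mistake* to stop while $\ell_i(w)\ge-3L$ for some $i\in I$, or to select an index with $\beta\ell_i(w)/\rho_i<-8L$. In one round, each kind of mistake has probability at most $e^{-2L}$. A run therefore contains a mistake with probability at most $e^{-L}$.

If a run stops without a mistake, the omitted terms add up to at most $e^{-2L}$. The output is then within $e^{-L}$ of $\chi(\psi(w))$. Moreover, every index selected without a mistake has $|a_i|>1$ and

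$$\frac{L-\ell_i(w)}{\rho_i}\le\frac{9L}\beta\le L^{-9}.$$

So if $w\in P$, a run that makes no mistake and never stops produces a chain of length $L^4$ at $w$. If $\chi(\psi(w))=0$, a run that never stops gives the correct output.

It follows that $|\Phi(w)-\chi(\psi(w))|\le2e^{-L}$, unless $w\in B$ or $w$ is a point of $P$ with a chain of length $L^4$. Applying Proposition 1 to a translate of $P$, we obtain for every fixed $y$

$$\mathbb E\big|\Phi(G+\delta y)-\chi(\psi(G+\delta y))\big|\le4e^{-L}+\mathsf{Prob}\{G+\delta y\in B\}. \tag{3.6}$$

We next examine the form of $\Phi$. We have $\Phi=\sum_\omega\chi(\psi_\omega)/Z_\omega$, where $\omega$ ranges over at most $(n+1)^{L^4}\le e^{2L^5}$ stopped runs. Here $\psi_\omega$ is the retained part of $\psi$, and $1/Z_\omega(w)$ is the probability of the run. Let $V_\omega$ be the final span, so that $\dim V_\omega\le L^4$. The slopes of $\psi_\omega$ are within $\beta$ of $V_\omega$.

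The reciprocal of the probability of each single decision is an exponential sum with at most $n+1$ terms, whose slopes are within $\beta$ of $V_\omega$. Hence $Z_\omega\ge1$ is an exponential sum with at most $e^{2L^5}$ terms, whose slopes are within $L^{15}$ of $V_\omega$.

Proposition 2, with $L^{15}$ in place of $L$, applies to $e^{\mathrm iu\psi_\omega}/Z_\omega$ for $u\ge0$, and by conjugation for $u<0$. Integrating against $\hat\chi$ and summing over $\omega$ gives

$$|\mathbb E\Phi(G+\delta Y)-\mathbb E\Phi(G+\delta G')|\le e^{2L^5+L-L^{15}}.$$

Together with (3.6), this proves the proposition. ∎

### 3.3 The scenarios

Take $d=n$, and let $C_0$ be large enough that $n$ and $1/\varepsilon$ are at most $e^{L/100}$. Put

$$D=e^{L/10},\qquad\delta=L^{-255},\qquad\kappa=(1+\delta^2)^{-1/2},\qquad k=L^{75},\qquad T=L^{512}.$$

For independent $k$-designs $Y_1,\dots,Y_T$ define

$$H_j=\sum_{l=1}^j\delta\kappa^lY_l+\kappa^jG,\qquad j=0,\dots,T.$$

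Each $H_j$ is centered with covariance $I$. Writing $\mathbb B$ for the ball of radius $D$ about the origin, we have $\mathsf{Prob}\{H_j\notin\mathbb B\}\le n/D^2$.

**Lemma 5** *Let $K=\{S\le v\}$, where $S$ is a nonconstant exponential sum with at most $n$ terms. If $K\cap\mathbb B$ contains a ball of radius $1/D$, then $|\mathsf{Prob}\{H_T\in K\}-\gamma(K)|\le C/D$.*

**Proof.** Since $S$ is analytic and nonconstant, $v>\min_{\mathbb B}S$. After multiplying $S$ and $v$ by a positive constant, we can write $K=\{\psi\le v\}$ with $\psi=\sum_ie^{\ell_i}$ and $\min_{\mathbb B}\psi=v-1$.

We claim that

$$g\in\mathbb B,\quad\psi(g)\le v+1,\quad|a_i|\ge1\qquad\Longrightarrow\qquad\ell_i(g)\le L. \tag{3.7}$$

Let $g_0$ be the center of the small ball. Put $t=1/(2D|a_i|)$ and $g_1=g+t(g_0-g)$. Then $\ell_i(g_1)\ge\ell_i(g)-1$. By convexity, $|\psi-v|\le1$ on the ball of radius $t/D$ about $g_1$. The second difference of $\psi$ at $g_1$, with step $t/D$ in the direction of $a_i$, is therefore at most $4$. All terms contribute nonnegatively to it, and the $i$-th contributes at least $e^{\ell_i(g_1)}/(2D^2)^2$. Thus $e^{\ell_i(g)}\le16eD^4\le e^L$, which proves (3.7).

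Put $\tau=D^{-3}$. Let $\chi_-$ and $\chi_+$ be the trapezoidal functions that equal $1$ on $[v-1,v-\tau]$ and $[v-1,v]$, respectively, and fall to $0$ over a length $\tau$ on each side. Each is $1/\tau$ times the convolution of the indicators of two intervals, of lengths $\tau$ and at most $2$. By Plancherel's theorem, $\int|\hat\chi_\pm|\le(2/\tau)^{1/2}$. Both functions thus satisfy the assumptions of Proposition 3.

Given $Y_1,\dots,Y_{j-1}$, the vectors $H_{j-1}$ and $H_j$ have the laws of $z+\kappa^j(G+\delta G')$ and $z+\kappa^j(G+\delta Y_j)$, with the same $z$. Apply Proposition 3 to $w\mapsto\psi(z+\kappa^jw)$. By (3.7), $w\in B$ implies $z+\kappa^jw\notin\mathbb B$. Summing over $j$, we get

$$|\mathbb E\chi_\pm(\psi(H_T))-\mathbb E\chi_\pm(\psi(G))|\le T(Ce^{-L}+2n/D^2)\le1/D.$$

Finally, $\chi_-(\psi)\le\mathbb 1_K\le\chi_+(\psi)$ on $\mathbb B$. The homothety of ratio $1-2\tau$ about a minimizer of $\psi$ on $\mathbb B$ maps $\{\psi\le v+\tau\}\cap\mathbb B$ into $\{\psi\le v-\tau\}\cap\mathbb B$. It multiplies the measure of any subset of $\mathbb B$ by at least $(1-2\tau)^ne^{-4\tau D^2}\ge1-6/D$. Hence $\mathbb E(\chi_+-\chi_-)(\psi(G))\le C/D$, and the lemma follows. ∎

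**Proof of Theorem 1.** We begin with the usual construction of designs. Evaluate a uniformly random polynomial of degree less than $k$, over the field with $2^L$ elements, at $n$ distinct points. Read the values as $L$-bit numbers in $[0,1)$. Adding independent uniform variables on $[0,2^{-L})$ gives $k$-wise independent uniform variables on $[0,1)$. Apply to each of them the quantile function of the $k$-point Gauss–Hermite distribution, which matches the normal moments up to degree $2k-1$. The result is a $k$-design. Let $Y_1,\dots,Y_T$ be independent copies.

Let $\xi$ be a rational approximation of $\sum_l\delta\kappa^lY_l$ computed from the $L$-bit numbers alone. We compute the jump points of the quantile function to accuracy $2^{-L}$, and keep the total remaining rounding error below $D^{-2}$. The probability that some node is chosen differently from $Y_l$ is at most $CTnk2^{-L}$. Also $\kappa^T\le e^{-L^2/4}$. Consequently

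$$\mathsf{Prob}\{|\xi-H_T|>2D^{-2}\}\le1/D. \tag{3.8}$$

The vector $\xi$ is computable in time $\mathrm{poly}(n,L)$ from $TkL=L^{588}$ uniform bits. Let $\xi^1,\dots,\xi^N$ be its values on all bit strings.

Put $S(g)=\sum_ix_ie^{\mu_i+(Ag)_i}$ and $K=\{S\le v\}$. If $S$ is constant there is nothing to prove. Suppose first that $\gamma(K)\ge\varepsilon/2$.

The part of $K$ within distance $\sqrt{4n/\varepsilon}$ of the origin has measure at least $\varepsilon/4$. Its width in every direction is therefore at least $\varepsilon/2$. The centroid of a convex body is at distance at least $1/(n+1)$ times the corresponding width from each supporting hyperplane. Hence this part contains a ball of radius $\varepsilon/(2n+2)\ge2/D$, with center $g_0$, say.

The sets $K_\pm=g_0+(1\pm1/D)(K-g_0)$ satisfy the assumptions of Lemma 5. By convexity, the $2D^{-2}$-neighborhood of $K_-$ lies in $K$, and that of $K$ lies in $K_+$. Comparing normal distributions in total variation gives $|\gamma(K_\pm)-\gamma(K)|\le C(\sqrt n+|g_0|)/D$. Lemma 5 and (3.8) now yield

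$$|\mathsf{Prob}\{\xi\in K\}-\gamma(K)|\le C\sqrt{n/\varepsilon}\,/D\le\varepsilon/2.$$

Suppose next that $\gamma(K)<\varepsilon/2$. The law of $S(G)$ has no atoms, so we can raise $v$ until the measure equals $\varepsilon/2$. The previous case gives $\mathsf{Prob}\{\xi\in K\}\le\varepsilon$, and (1.2) holds again. ∎

## 4 The chance constrained portfolio problem

### 4.1 Candidate solutions and bounds

Factor $\Sigma=AA^T$, and define scenarios $r^j$ by $r^j_i=\exp(\mu_i+(A\xi^j)_i)$. Let $\hat p(x)$ be the fraction of scenarios with $(r^j)^Tx<v$. It can be evaluated with $N\cdot\mathrm{poly}(n)$ real arithmetic operations, comparisons and exponentials. Denote the optimal value of (1.1) by $\vartheta(\alpha)$. Denote by $\hat\vartheta(\alpha)$ that of its Sample Average Approximation (SAA), in which $\hat p$ replaces $p$. Infeasible problems have value $-\infty$.

**Corollary 1** *For every $X\subset\mathbb R^n_+$ we have $\sup_{x\in X}|\hat p(x)-p(x)|\le\varepsilon$. Every feasible point of the SAA problem at level $\alpha-\varepsilon$ is feasible for (1.1), and*

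$$\vartheta(\alpha-2\varepsilon)\le\hat\vartheta(\alpha-\varepsilon)\le\vartheta(\alpha)\le\hat\vartheta(\alpha+\varepsilon)\le\vartheta(\alpha+2\varepsilon).$$

**Proof.** Taking left limits in $v$ in (1.2) gives the first assertion. The feasible sets of the five problems are therefore nested. ∎

In particular, with $\varepsilon=\alpha/2$, the SAA level $\alpha/2$ that performed well in the experiments of [17] yields only feasible portfolios. The upper bound $\hat\vartheta(\alpha+\varepsilon)$ needs neither replications nor a confidence level. The corollary does not assert that the resulting mixed-integer programs can be solved efficiently.

Integrating (1.2) over $v\in[0,t]$ also shows that the scenarios reproduce $\mathbb E[t-r^Tx]_+$ within $\varepsilon t$, for every $t\ge0$. This expectation appears in the Conditional Value-at-Risk approximation of (1.1), and it is the expected payoff of a basket put option.

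### 4.2 Normal probabilities

**Corollary 2** *For all $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$,*

$$\Big|\frac1N\#\{j:A\xi^j\le b\}-\mathsf{Prob}\{AG\le b\}\Big|\le\varepsilon.$$

*For rational $A$ and $b$, this probability can thus be computed deterministically to additive error $\varepsilon$, in time $\exp\big((\log(2n/\varepsilon))^{O(1)}\big)$ times a polynomial in the input length.*

**Proof.** As $t\to\infty$, the indicator of $\{g:\sum_ie^{t(Ag-b)_i}\le n\}$ converges at every point to that of $\{g:Ag\le b\}$. Apply (1.2) and dominated convergence. ∎

Rectangular systems are covered by padding with zeros, with $n$ the larger of the two dimensions. The points do not depend on $A$ or $b$. The conclusions of Corollary 1 therefore also hold for joint chance constraints $\mathsf{Prob}\{A(x)G\le b(x)\}\ge1-\alpha$, with arbitrary dependence of $A$ and $b$ on $x$.

## 5 Conclusions

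Up to a quasi-polynomial cost, simulation is not needed to evaluate a long-only lognormal chance constraint, or a joint linear chance constraint with normal data, to a prescribed additive accuracy. A single explicit point set serves all parameters and all decisions, including singular covariance matrices and arbitrarily large volatilities.

We have not obtained a polynomial bound. The exponent $588$ was not optimized, and the scenario set is far too large for numerical use. Whether $\mathrm{poly}(n,1/\varepsilon)$ explicit scenarios suffice remains open. The error is additive, so the result gives no relative accuracy for probabilities much smaller than $\varepsilon$. Finally, positivity of the weights is used in Proposition 2 and Lemma 5. Short positions, and joint systems of several lognormal constraints, would need further ideas.
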